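# The Price of Selecting Inducing Points Online for Squared Exponential and Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming Gaussian process (**GP**) has to choose its inducing points (**IPs**) without knowing the future inputs. We ask how many extra IPs this costs when the kernel is fixed, IPs are never removed, and every input must have residual variance at most $\varepsilon$.

For the squared exponential kernel on $\mathbb R^D$ and $\varepsilon\le 1/2$, we prove that the classical variance threshold rule uses at most $10\cdot 2^D$ times as many IPs as the best offline set of inducing features, on every stream. As $\varepsilon\to0$, no online rule has a factor below $D/2$, and the kernel threshold rule of Galy-Fajou and Opper can lose a factor $\varepsilon^{-D/2+o(1)}$.

For Matérn kernels with smoothness $\nu>1$ and $D\ge2$, no rule that selects IPs among the inputs seen so far has a bounded factor. The best factor for such rules is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the variance threshold rule attains it.

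## 1 Introduction

Sparse variational GPs summarize $N$ observations with $M$ inducing variables (Titsias, 2009), and the summary can be updated as data arrive (Bui et al., 2017). A suitable $M$ is then not known in advance. Galy-Fajou and Opper (2021) address this with Online Inducing Points Selection (**OIPS**), which keeps an input when its kernel value with every current IP is below a threshold $\rho$. They study the number of IPs on uniform data and bound the error of the resulting approximation.

It is natural to ask how far such guarantees can be improved. No online rule can use fewer variables than the best offline approximation *of the same data at the same accuracy*. We determine how closely this limit can be approached, up to constants depending on the dimension and the smoothness. The general comparisons we know of either lose a logarithmic factor or require the offline approximation to be much more accurate.

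Our contributions are the following, for a fixed kernel and a tolerance $\varepsilon$ imposed on each input:

- For the squared exponential (**SE**) kernel and $\varepsilon\le1/2$, the rule of Csató and Opper (2002) is within a factor $10\cdot2^D$ of the limit. The factor does not depend on $N$, $\varepsilon$, the lengthscale, the inputs or their order.
- For Matérn kernels with $\nu>1$ and $D\ge2$, we construct a stream on which every rule that selects IPs from the data loses a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We prove a matching upper bound.
- For small $\varepsilon$, OIPS is within a constant of the limit for Matérn kernels with $\nu<1$. For the SE kernel it can be off by a power of $1/\varepsilon$.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the rule and the upper bounds, Section 4 the lower bounds, and Section 5 the remaining questions. The proofs are in the appendices.

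## 2 Background

### 2.1 Sparse Gaussian Processes

**Kernels:** Let $k$ be a kernel on $\mathbb R^D$ with $k(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$. The SE kernel is $k(x,x')=\exp(-\|x-x'\|^2/l^2)$. The Matérn kernel with smoothness $\nu>0$ has, after rescaling the inputs, spectral density proportional to $(1+\|\omega\|^2)^{-\nu-D/2}$. We write $K_X$ for the kernel matrix of a finite set $X$, and $\lambda_1\ge\lambda_2\ge\dots$ for its eigenvalues.

**Residual variance:** A family of inducing variables corresponds to a finite-dimensional subspace $V\subset\mathcal H$. The prior variance at $x$ that it leaves unexplained is

$$\sigma_V^2(x)=\operatorname{dist}\big(k(\cdot,x),V\big)^2 .$$

A set $Z$ of IPs corresponds to the span of the functions $k(\cdot,z)$, $z\in Z$, and gives $\sigma_Z^2(x)=1-K_{xZ}K_Z^{-1}K_{Zx}$.

With $Q_X=K_{XZ}K_Z^{-1}K_{ZX}$ we have

$$\|K_X-Q_X\|_F\le\operatorname{tr}(K_X-Q_X)=\sum_{x\in X}\sigma_Z^2(x).$$

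This trace controls the error of variational regression (Burt et al., 2020).

**The offline optimum:** Our benchmark is

$$M^*(X,\varepsilon)=\min\{\dim V:\ \sigma_V^2(x)\le\varepsilon\text{ for all }x\in X\}.$$

The minimum is over all subspaces. It therefore allows optimized locations, inter-domain features and eigenfeatures of $K_X$. The last choice shows that $M^*(X,\varepsilon)\le\#\{i:\lambda_i(K_X)>\varepsilon\}$.

### 2.2 Selection methods and known guarantees

OIPS accepts $x$ when $\max_{z\in Z}k(x,z)<\rho$, a test known in adaptive filtering as the coherence criterion (Richard et al., 2009). Theorem 2 of Galy-Fajou and Opper (2021) reads

$$\|K_X-Q_X\|_F\le (N-M)\Big(1-\frac{\rho^2}{1+M(M-1)\rho}\Big).$$

Conditioning on the nearest IP alone gives the slightly stronger bound $\sigma_Z^2(x)\le1-\rho^2$ for every input. Geometrically, OIPS covers the inputs with balls, and it is within a kissing number of the best covering (Dumitrescu et al., 2018). However, the best covering can be far larger than $M^*$.

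Csató and Opper (2002) and Engel et al. (2004) threshold the residual variance itself. The offline analogue is greedy variance selection, or pivoted Cholesky. Rates for this and related methods are known in terms of the domain or the input distribution (Santin and Haasdonk, 2017; Burt et al., 2020). Such rates do not compare a method with the optimum for the data at hand.

Comparisons of that kind come from the theory of reduced bases (Binev et al., 2011). In our notation, DeVore et al. (2013) show that greedy selection reaches tolerance $\varepsilon$ with at most $2M^*(X,\varepsilon^2/4)$ points, for any kernel. Online sampling methods typically pay a logarithm of the range of scales in the data (Cohen et al., 2016; Calandriello et al., 2017; Bhaskara et al., 2019). Cohen et al. show that this is unavoidable for spectral approximation of general matrices.

### 2.3 Online rules

An **online rule** with tolerance $\varepsilon$ reads $x_1,\dots,x_N$ and outputs subspaces $V_1\subset V_2\subset\dots\subset V_N$. The space $V_j$ depends only on $x_1,\dots,x_j$ and possibly on internal randomness, and it must satisfy $\sigma^2_{V_j}(x_j)\le\varepsilon$. We impose the tolerance on arrival because a streaming GP processes each observation once. The cost is $M=\dim V_N$.

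A **selection rule** is an online rule in which $V_j$ is spanned by IPs taken from $\{x_1,\dots,x_j\}$. OIPS with $\rho=\sqrt{1-\varepsilon}$ is an example.

Throughout, hyper-parameters are fixed, arithmetic is exact, and $L=\log(1/\varepsilon)$.

## 3 Algorithm

Each accepted point should multiply $\det K_Z$ by more than $\varepsilon$. On the other hand, a good offline approximation forces large kernel determinants to be very small. Comparing these two facts bounds the number of accepted points.

### 3.1 Adding Points by Residual Variance

The following rule is due to Csató and Opper (2002) and Engel et al. (2004). Only its analysis here is new.

> **Algorithm 1: variance threshold**
>
> **Input:** new point $x$, current set $Z$ (initially empty), tolerance $\varepsilon$.
>
> Compute $v=1-K_{xZ}K_Z^{-1}K_{Zx}$.
>
> If $v>\varepsilon$, add $x$ to $Z$.
>
> **Return** $Z$.

With a Cholesky factor of $K_Z$, a step takes $M$ kernel evaluations and $O(M^2)$ operations. The determinant of $K_Z$ is the product of the accepted values of $v$, so

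$$\det K_Z>\varepsilon^M. \tag{1}$$

### 3.2 Theoretical guarantees

**Number of inducing points for the SE kernel:** The main result also allows the offline approximation to be less accurate than the online one.

**Theorem 1.** *Let $k$ be an SE kernel on $\mathbb R^D$, let $0<\delta\le1/2$ and let $\tau\ge1$. On every finite stream $X$, Algorithm 1 with tolerance $\varepsilon=\delta^\tau$ selects*

$$M\le 10\,\lceil2\tau\rceil^D\,M^*(X,\delta)$$

*points. In particular, $M\le10\cdot2^D\,M^*(X,\varepsilon)$ for every $\varepsilon\le1/2$.*

The proof is in Appendix A. The idea is to pass from $k$ to a power $k^t$. This cannot decrease $\det K_Z$, while tensoring the offline approximation raises its error to the power $t$. For the SE kernel, an $n$-dimensional subspace in one tensor factor accounts for at most $t^Dn$ dimensions of the feature space of $k^t$, in the sense of a trace.

Theorem 1 has three immediate consequences.

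- For every dataset, $M^*(X,\delta^\tau)\le10\lceil2\tau\rceil^DM^*(X,\delta)$. Doubling the number of correct digits therefore costs a bounded factor in rank, whatever the geometry of the data.
- The proof uses only (1), so it also covers pivoted Cholesky stopped at tolerance $\varepsilon\le1/2$. That method takes at most $10\cdot2^D\,\#\{i:\lambda_i(K_X)>\varepsilon\}$ steps.
- Suppose OIPS with $\rho^2\ge1/2$ selects $M_\rho$ points. On the same stream, Algorithm 1 achieves $\operatorname{tr}(K_X-Q_X)\le(N-M)(1-\rho^2)^\tau$ with $M\le10\lceil2\tau\rceil^DM_\rho$.

On a given dataset, a factor exponential in $D$ cannot occur for most small tolerances.

**Corollary 1.** *Fix an SE kernel, a stream $X\subset\mathbb R^D$ and $L_0\ge D\log4$. If $L=\log(1/\varepsilon)$ is uniform on $[L_0,2L_0]$, the geometric mean of $M/M^*(X,\varepsilon)$ for Algorithm 1 is at most $360D$.*

**Number of inducing points for Matérn kernels:** Here the guarantee depends on the smoothness and on where IPs may be placed.

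**Theorem 2.** *Let $k$ be a Matérn kernel with smoothness $\nu$ on $\mathbb R^D$. There are $C,\varepsilon_0>0$, depending only on $\nu$ and $D$, such that the following hold for all $\varepsilon\le\varepsilon_0$ and all finite streams $X$.*

*(a) Algorithm 1 has $M\le C\,\dfrac{L}{\log L}\,M^*(X,\varepsilon)$.*

*(b) If $\nu<1$, OIPS with $\rho=\sqrt{1-\varepsilon}$ has $M\le C\,M^*(X,\varepsilon)$.*

*(c) An explicit online rule that places IPs outside the data has $M\le C\,M^*(X,\varepsilon)$.*

The proof is in Appendix B.

## 4 Lower Bounds

We now give streams that limit any further improvement.

**Matérn kernels:** The hard stream moves along a short segment and drifts away from it at a geometric rate. Each input reveals the transverse derivative of the GP only roughly, because the non-smooth part of the process acts as noise. The next input lies further out and needs that derivative more precisely.

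**Theorem 3.** *Let $k$ be a Matérn kernel with $\nu>1$ on $\mathbb R^D$, $D\ge2$, and let $q=\binom{\lfloor\nu\rfloor+D}{D}$. For every sufficiently small $\varepsilon$ there is a stream with two properties:*

- *some $q$ of its points, used as IPs, give residual variance at most $\varepsilon$ on the whole stream;*
- *every selection rule with tolerance $\varepsilon$, deterministic or randomized, has*

$$M\ge\Big\lfloor\frac{\nu-1}{4\nu(\nu+1)}\cdot\frac{L}{\log L}\Big\rfloor .$$

The proof is in Appendix C. Thus Theorem 2(a) has the optimal order among selection rules. By Theorem 2(c), the loss comes from having to place IPs on the data.

**SE kernel:** Theorem 1 rules out such a stream for the SE kernel. The next result shows that Theorem 1 fails for OIPS, that its exponent of $\tau$ is sharp, and that its constant must grow with $D$.

**Theorem 4.** *Let $k$ be an SE kernel on $\mathbb R^D$.*

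*(a) For every $\varepsilon\le1/2$ there is a stream on which Algorithm 1 selects $O_D(L^D)$ points, while OIPS, for any $\rho$, either violates the tolerance $\varepsilon$ on arrival of some input or selects at least $\varepsilon^{-D/2}$ points.*

*(b) For every $\tau\ge1$ and $c<\tau^D$ there are $X$ and $\delta\le1/2$ with $M^*(X,\delta^\tau)\ge c\,M^*(X,\delta)$.*

*(c) For every online rule with tolerance $\varepsilon$ there is a stream with $M^*(X,\varepsilon)\le2$ and $\mathbb E M\ge D-o(1)$. Here $o(1)\to0$ as $\varepsilon\to0$ with $D$ fixed, uniformly over rules.*

The proof is in Appendix D.

## 5 Conclusion

For fixed $D$ and $\varepsilon\to0$, the worst-case price of selecting IPs online from the data is as follows.

| Kernel | Best worst-case ratio $M/M^*$ | Order attained by |
|---|---|---|
| Matérn, $\nu<1$ | $\Theta(1)$ | OIPS |
| Matérn, $\nu>1$, $D\ge2$ | $\Theta(L/\log L)$ | Algorithm 1 |
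| SE | $\Theta(1)$ | Algorithm 1 |

In particular, the price is not monotone in the smoothness of the kernel.

We have not determined how the SE constant grows with the dimension. Our bounds are $D/2$ and $10\cdot2^D$. The results also concern a tolerance on every input. A benchmark that controls only the average residual, or that uses the labels, can be smaller than $M^*$. Changing hyper-parameters are not covered.

## A Proof of Theorem 1: Bound for the SE kernel

### A.1 A weighted Hadamard inequality

The first lemma is a form of the determinant comparison used for greedy algorithms by DeVore et al. (2013).

**Lemma 1.** *Let $v_1,\dots,v_M$ be linearly independent vectors in a Hilbert space, with Gram matrix $K$. Let $e_1,\dots,e_M$ be an orthonormal basis of their span. For every bounded, positive, invertible operator $G$,*

$$\log\det K\le\sum_{j}\log\langle v_j,Gv_j\rangle-\sum_i\langle e_i,(\log G)e_i\rangle .$$

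*Proof.* The last sum does not depend on the basis. Choose the $e_i$ to diagonalize the compression of $G$ to the span. Then

$$\det K\cdot\prod_i\langle e_i,Ge_i\rangle=\det\big(\langle v_i,Gv_j\rangle\big)_{i,j}\le\prod_j\langle v_j,Gv_j\rangle$$

by Hadamard's inequality. Jensen's inequality for the spectral measure of $G$ at $e_i$ gives $\log\langle e_i,Ge_i\rangle\ge\langle e_i,(\log G)e_i\rangle$. ∎

### A.2 A trace bound for tensor powers

Rescale the inputs so that $k(x,x')=e^{-\|x-x'\|^2/2}$. Let $S_u$ be the density of $\mathcal N(0,uI_D)$. In the complex space $\mathcal L=L^2(S_1)$, put $\phi_x(\omega)=e^{i\langle\omega,x\rangle}$. Then $\langle\phi_x,\phi_{x'}\rangle=k(x,x')$, so $k(\cdot,x)\mapsto\phi_x$ embeds $\mathcal H$ isometrically in $\mathcal L$.

For an integer $t\ge1$, the space $\mathcal L^{\otimes t}$ consists of the square-integrable functions of $t$ independent standard Gaussian vectors $\omega_1,\dots,\omega_t$. The vector $\phi_x^{\otimes t}$ is a function of $\omega_1+\dots+\omega_t$ alone.

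**Lemma 2.** *Let $P$ be an orthogonal projection of rank at most $n$ on $\mathcal L$, and let $P_a$ denote $P$ acting on the $a$-th factor of $\mathcal L^{\otimes t}$. If $e_1,\dots,e_M\in\mathcal L^{\otimes t}$ are orthonormal and depend only on $\omega_1+\dots+\omega_t$, then*

$$\sum_{i=1}^M\langle e_i,P_ae_i\rangle\le t^Dn .$$

In quantum optics this corresponds to the duality between attenuator and amplifier channels (see Ivan et al., 2011). We give a direct proof.

*Proof.* For $t=1$ the sum is at most $\operatorname{tr}P$. Let $t\ge2$. By symmetry and linearity, we may assume that $a=1$ and that $P$ projects onto a single unit vector $f$.

Write $e_i=g_i(\omega_1+\dots+\omega_t)$. The $g_i$ are orthonormal in $L^2(S_t)$. Since $\zeta=\omega_2+\dots+\omega_t$ has density $S_{t-1}$,

$$\langle e_i,P_1e_i\rangle=\int\Big|\int\overline{f(\omega)}\,g_i(\omega+\zeta)\,S_1(\omega)\,d\omega\Big|^2S_{t-1}(\zeta)\,d\zeta .$$

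The inner integral is the inner product in $L^2(S_t)$ of $g_i$ with

$$F_\zeta(\xi)=\frac{f(\xi-\zeta)\,S_1(\xi-\zeta)}{S_t(\xi)} .$$

Bessel's inequality and Tonelli's theorem give

$$\sum_i\langle e_i,P_1e_i\rangle\le\int\|F_\zeta\|^2_{L^2(S_t)}S_{t-1}(\zeta)\,d\zeta=\int|f(\omega)|^2S_1(\omega)\left[\int\frac{S_1(\omega)S_{t-1}(\xi-\omega)}{S_t(\xi)}\,d\xi\right]d\omega .$$

The fraction in the bracket is the conditional density of $\omega_1$ at $\omega$, given that the sum equals $\xi$. It therefore equals $S_{1-1/t}(\omega-\xi/t)$, and its integral over $\xi$ is $t^D$. The right side is thus $t^D$. Its finiteness also shows that $F_\zeta\in L^2(S_t)$ for almost every $\zeta$, as Bessel's inequality requires. ∎

### A.3 The determinant inequality

**Proposition 1.** *Let $Z$ consist of $M$ distinct points. Suppose that $\dim V=n$ and $\sigma_V^2\le\delta$ on $Z$. For the SE kernel, every integer $t\ge1$ and every $0<\eta<1$,*

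$$\det K_Z\le\eta^{-t^{D+1}n}\big(\eta+(1-\eta)\delta\big)^{tM}. \tag{2}$$

*Proof.* Let $P$ project onto the complex span of the image of $V$ in $\mathcal L$. Put $G=(\eta P+I-P)^{\otimes t}$ and $v_z=\phi_z^{\otimes t}$. Then

$$\langle v_z,Gv_z\rangle\le\big(\eta+(1-\eta)\delta\big)^t,\qquad-\log G=\log(1/\eta)\sum_{a=1}^tP_a .$$

The Gram matrix of the $v_z$ is the entrywise power $K_Z^{\circ t}$. Oppenheim's inequality states that $\det(A\circ B)\ge\det A\prod_iB_{ii}$ for positive semidefinite $A$ and $B$ (Horn and Johnson, 2013, Section 7.8). Hence $\det K_Z^{\circ t}\ge\det K_Z>0$.

Every vector in the span of the $v_z$ depends only on $\omega_1+\dots+\omega_t$. For an orthonormal basis $(e_i)$ of this span, Lemma 2 therefore gives

$$-\sum_i\langle e_i,(\log G)e_i\rangle\le t\cdot t^Dn\log(1/\eta).$$

Lemma 1 now yields (2). ∎

The case $t=1$ is the usual argument and holds for every kernel. Combined with (1), it says nothing when $\delta\ge\varepsilon$. The gain comes from taking $t\ge2$.

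### A.4 Completing the proof

Let $V$ attain $n=M^*(X,\delta)$, and take $\eta=\delta^3$. Since $\delta\le1/2$,

$$\eta+(1-\eta)\delta=\delta(1+\delta^2-\delta^3)\le\tfrac98\delta\le2^{1/5}\delta\le\delta^{4/5}.$$

By (1) and (2), $\delta^{\tau M}<\delta^{-3t^{D+1}n}\,\delta^{4tM/5}$. Equivalently,

$$M\big(\tfrac45t-\tau\big)<3t^{D+1}n .$$

For $t=\lceil2\tau\rceil$ we have $\frac45t-\tau\ge\frac3{10}t$, and so $M\le10\,t^Dn$. ∎

### A.5 Proof of Corollary 1

Put $u(y)=\log M^*(X,e^{-y})$, which is nondecreasing, and $s=L_0/D\ge\log4$. Apply (1) and (2) with $t=1$ and $\eta=\delta=e^{-L-s}$. This gives

$$M(s-\log2)\le(L+s)\,e^{u(L+s)}.$$

Since $s-\log 2\ge s/2$ and $L+s\le3L_0$, we obtain $M\le6D\,e^{u(L+s)}$.

Theorem 1 with $\tau=3$ gives $u(3L_0)-u(L_0)\le\log(10\cdot6^D)$. Therefore

$$\frac1{L_0}\int_{L_0}^{2L_0}\big(u(L+s)-u(L)\big)\,dL\le\frac{s}{L_0}\big(u(3L_0)-u(L_0)\big)\le\log60 .$$

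The mean of $\log(M/M^*)$ is thus at most $\log(6D)+\log60=\log(360D)$. ∎

## B Proof of Theorem 2: Bounds for Matérn kernels

We use two facts that hold for any kernel. The first follows from the reproducing property, and the second is the Eckart–Young theorem:

$$\sigma_V(x)\ge\frac{|f(x)|}{\|f\|_{\mathcal H}}\quad\text{whenever }0\ne f\perp V, \tag{3}$$

$$\sum_{y\in Y}\sigma_V^2(y)\ge\sum_{i>\dim V}\lambda_i(K_Y). \tag{4}$$

In Appendices B and C, constants depend only on $\nu$ and $D$. The norm of $\mathcal H$ is a multiple of the Sobolev norm of order $s=\nu+D/2$.

Let $q=\binom{\lfloor\nu\rfloor+D}{D}$. Fix a set $U\subset[0,1]^D$ of $q$ points that is unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$.

### B.1 Two local estimates

Both estimates are standard in scattered data approximation (Wendland, 2005). We include the short proofs.

**Lemma 3.** *There are constants $C_1,C_2\ge1$ with the following properties.*

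*(i) On every cube $a+[0,r]^D$ we have $\sigma^2_{a+rU}\le C_1r^{2\nu}$. If $\nu<1$, the same bound holds with any single point of the cube as the IP.*

*(ii) Let $Y=\{y_1,\dots,y_p\}$ have mutual distances at least $h$, where $0<h\le1$. For every $c\in\mathbb R^p$ there is $F\in\mathcal H$ with $F(y_i)=c_i$ and $\|F\|_{\mathcal H}\le C_2h^{-\nu}\|c\|$. Consequently, $\lambda_{\min}(K_Y)\ge h^{2\nu}/C_2^2$.*

*Proof.* (i) Let $(\ell_u)_{u\in U}$ be the Lagrange polynomials of $U$. They reproduce polynomials of degree at most $\lfloor\nu\rfloor$. Taylor's theorem therefore gives, for $w\in[0,1]^D$,

$$\Big|e^{ir\langle\omega,w\rangle}-\sum_{u\in U}\ell_u(w)e^{ir\langle\omega,u\rangle}\Big|\le C\min\big(1,(r\|\omega\|)^{\lfloor\nu\rfloor+1}\big).$$

The residual variance at $a+rw$ is at most the integral of the squared left side against the spectral density. That density is at most $C\|\omega\|^{-2\nu-D}$. Since $\lfloor\nu\rfloor+1>\nu>0$, the resulting integral converges and scales as $r^{2\nu}$. If $\nu<1$, then $q=1$ and $\ell_u\equiv1$, so the constant does not depend on $u$.

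(ii) Fix a smooth $\psi$ supported in the open ball of radius $1/2$, with $\psi(0)=1$. Put $F=\sum_ic_i\,\psi((\cdot-y_i)/h)$. The supports are disjoint, so $\|F\|_{H^j}\le Ch^{D/2-j}\|c\|$ for $j=0$ and $j=\lceil s\rceil$. Hölder's inequality on the Fourier side extends this to $j=s$, where $D/2-s=-\nu$.

The least squared norm of an interpolant is $c^\top K_Y^{-1}c$, which gives the eigenvalue bound. ∎

### B.2 The offline optimum

Define $r$ by $C_1r^{2\nu}=\varepsilon$, and tile $\mathbb R^D$ by half-open cubes of side $r$. Let $p$ be the number of cubes that meet $X$. We claim that, for small $\varepsilon$,

$$p\le C\,M^*(X,\varepsilon). \tag{5}$$

Choose an integer $A$ with $A^{2\nu}\ge2C_1C_2^2$, and let $\varepsilon$ be small enough that $Ar\le1$. Color the cubes by their indices modulo $A+1$. Some color has $p'\ge p/(A+1)^D$ occupied cubes. Taking one input from each gives an $Ar$-separated set $Y$, so $\lambda_{\min}(K_Y)\ge2\varepsilon$ by Lemma 3(ii).

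For an optimal subspace, (4) gives $p'\varepsilon\ge2\varepsilon(p'-M^*)$. Hence $M^*\ge p'/2$, which proves (5).

### B.3 Counting points in each cube

By (5), it suffices to bound the number of IPs used for each occupied cube.

**Part (c).** Add the $q$ points $a+rU$ when the cube with corner $a$ is first visited. Lemma 3(i) shows that this rule meets the tolerance.

**Part (b).** By Lemma 3(i), two points of the same cube satisfy $1-k(x,x')^2\le\varepsilon$. Since the Matérn kernel is positive, $k(x,x')\ge\rho$. So OIPS keeps at most one point per cube.

**Part (a).** Suppose Algorithm 1 keeps $m\ge4q$ points in one cube. Their kernel determinant exceeds $\varepsilon^m$, because leaving out the IPs in other cubes can only increase the successive residual variances.

Put $b=\lfloor(m/4q)^{1/D}\rfloor$ and divide the cube into $b^D$ equal subcubes. Let $W_0$ be the subspace given by Lemma 3(i) for the whole cube. Let $W_1$ be the sum of $W_0$ and the corresponding subspaces for the subcubes. Then $\dim W_0\le q$ and $\dim W_1\le2qb^D\le m/2$. On the cube,

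$$\sigma^2_{W_0}\le\varepsilon,\qquad\sigma^2_{W_1}\le\varepsilon b^{-2\nu}.$$

Let $G$ act as multiplication by $\varepsilon$ on $W_0$, by $1$ on $W_1\ominus W_0$, and by $b^{2\nu}$ on $W_1^\perp$. Each selected point $z$ has $\langle k(\cdot,z),Gk(\cdot,z)\rangle\le3\varepsilon$. Any $m$ orthonormal vectors satisfy

$$\sum_i\langle e_i,(\log G)e_i\rangle\ge-qL+2\nu(m-\dim W_1)\log b\ge-qL+\nu m\log b .$$

Lemma 1 gives $m\log\varepsilon<m\log(3\varepsilon)+qL-\nu m\log b$, that is,

$$m(\nu\log b-\log3)<qL .$$

Since $\log b\ge D^{-1}\log m-C$, either $m$ is bounded by a constant or $m\log m\le CL$. In both cases $m\le C'L/\log L$ for small $\varepsilon$. ∎

## C Proof of Theorem 3: A stream that must be kept

Keep $r=(\varepsilon/C_1)^{1/(2\nu)}$, and put

$$m=\Big\lfloor\frac{\nu-1}{4\nu(\nu+1)}\cdot\frac L{\log L}\Big\rfloor,\qquad\theta=L^{-\nu-1},\qquad a_j=r\theta^{m-j}.$$

The stream consists of the points

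$$x_j=(jr/m,\ a_j,\ 0,\dots,0),\qquad j=1,\dots,m,$$

followed by the $q$ points of $rU$. It lies in $[0,r]^D$, so the last $q$ points achieve tolerance $\varepsilon$ on all of it by Lemma 3(i).

For small $\varepsilon$ we have $r\le1$, $\theta\le1/2$ and $1\le m\le L$. The choice of $m$, together with $C_1\ge1$, gives

$$\theta^m\ge\varepsilon^{(\nu-1)/(4\nu)}\ge r^{(\nu-1)/2}.$$

Hence $a_j\ge r^{(\nu+1)/2}$ for every $j$.

Fix a smooth compactly supported function $g$ that equals the second coordinate on $[0,1]^D$. The points $x_1,\dots,x_j$ are $r/m$-separated. By Lemma 3(ii), there is $F_j$ taking the values $a_1,\dots,a_{j-1},0$ at these points, with

$$\|F_j\|_{\mathcal H}\le C_2(m/r)^\nu\cdot2\theta a_j\le\frac{2C_2\,a_j}{r^\nu L}.$$

The function $g-F_j$ vanishes at $x_1,\dots,x_{j-1}$ and equals $a_j$ at $x_j$. By (3),

$$\sigma_{\{x_1,\dots,x_{j-1}\}}(x_j)\ge\frac{a_j}{\|g\|_{\mathcal H}+\|F_j\|_{\mathcal H}}\ge\frac{r^\nu}{\|g\|_{\mathcal H}\,r^{(\nu-1)/2}+2C_2/L}.$$

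The numerator on the right is $\sqrt{\varepsilon/C_1}$. The denominator does not depend on $j$, and it tends to zero with $\varepsilon$ because $\nu>1$. For small $\varepsilon$, the residual variance of $x_j$ therefore exceeds $\varepsilon$ even if all earlier inputs are IPs. Every selection rule must select each of $x_1,\dots,x_m$. ∎

## D Proof of Theorem 4: Lower bounds for the SE kernel

### D.1 The kernel threshold

Take the grid of spacing $l\sqrt\varepsilon$ in $[0,l]^D$ that contains the origin. It has at least $\varepsilon^{-D/2}$ points. Present two adjacent points first and the rest in any order.

If OIPS rejects the second point, the residual variance there is $1-e^{-2\varepsilon}>\varepsilon$. If it accepts that point, then $\rho>e^{-\varepsilon}$, and it accepts the whole grid.

The cube can be covered by $O_D(1)$ balls of radius $l/2$. Their centers give residual variance at most $1-e^{-1/2}<1/2$, so $M^*(X,1/2)=O_D(1)$. Theorem 1 with $\delta=1/2$ and $\tau=L/\log2$ shows that Algorithm 1 selects $O_D(L^D)$ points. ∎

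### D.2 The exponent of $\tau$

We use the flat limit of kernel matrices (see Barthelmé and Usevich, 2021). Rescale as in Appendix A. The functions

$$b_\alpha(x)=\frac{x^\alpha}{\sqrt{\alpha!}}\,e^{-\|x\|^2/2},\qquad\alpha\in\mathbb N^D,$$

form an orthonormal basis of $\mathcal H$, and

$$\sum_{|\alpha|>j}b_\alpha(x)^2=e^{-\|x\|^2}\sum_{i>j}\frac{\|x\|^{2i}}{i!}\le\|x\|^{2j+2}. \tag{6}$$

Fix $j$ and put $J=\lfloor\tau j\rfloor$. Let $X_0$ be a set of $\binom{J+D}D$ points that is unisolvent for degree at most $J$. Take $X=hX_0$ and $\delta=h^{2j+1}$, with $h$ small. By (6), $M^*(X,\delta)\le\binom{j+D}D$.

The square matrix $B=(b_\alpha(x))_{x\in X,\,|\alpha|\le J}$ is the product of a diagonal matrix tending to $I$, a fixed invertible matrix, and $\operatorname{diag}(h^{|\alpha|})$. Since $K_X\succeq BB^\top$, we have $\lambda_{\min}(K_X)\ge c_0h^{2J}$, with $c_0>0$ independent of $h$.

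On the other hand, $\delta^\tau\le h^{2J+1}$. For small $h$, (4) therefore forces $M^*(X,\delta^\tau)=|X|$. Finally, $\binom{J+D}D\big/\binom{j+D}D\to\tau^D$ as $j\to\infty$. ∎

### D.3 The dependence on the dimension

As in lower bounds for online row sampling (Cohen et al., 2016), we use inputs of geometrically increasing size. Put $\theta=\varepsilon^{1/(8D)}$ and assume $\theta\le1/4$. Draw $g_1,\dots,g_D$ independently and uniformly from the unit ball, and present

$$x_j=\sqrt\varepsilon\sum_{i=1}^j\theta^{2(i-j)-1}g_i,\qquad j=1,\dots,D.$$

Summing geometric series gives

$$\|x_j\|\le2\theta\varepsilon^{1/4},\qquad\|x_j-\theta^{2(D-j)}x_D\|\le2\theta\sqrt\varepsilon .$$

For $u\in\mathbb R^D$, the function $f_u(x)=\langle u,x\rangle e^{-\|x\|^2/2}$ has norm $\|u\|$ in $\mathcal H$. Let $V=\operatorname{span}(b_0,f_{x_D})$. By (6),

$$\sigma_V^2(x_j)\le\operatorname{dist}(x_j,\mathbb Rx_D)^2+\|x_j\|^4\le(4\theta^2+16\theta^4)\,\varepsilon\le\varepsilon .$$

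So $M^*(X,\varepsilon)\le2$ for every realization.

Now let $V_{j-1}$ be the rule's subspace before step $j$, with $V_0=\{0\}$. It is independent of $g_j$. If $\dim V_{j-1}<D$, some unit vector $u$ has $f_u\perp V_{j-1}$. Since $\|x_j\|\le1$, (3) gives $\sigma_{V_{j-1}}(x_j)\ge\frac12|\langle u,x_j\rangle|$.

The rule must therefore enlarge its subspace unless $\langle u,g_j\rangle$ falls in an interval of length $4\theta$ determined by the past. This has probability $O_D(\theta)$. By a union bound over the $D$ steps, $M\ge D$ with probability $1-O_D(\theta)$. Averaging over the $g_i$ gives a fixed stream with $\mathbb EM\ge D-O_D(\theta)$. ∎
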